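# A Sharp Hardness Threshold for Optimizing the F-Measure by Class Weighting of Linear Classifiers

Claude

*Autonomous unpublished manuscript*

## Abstract

Wrappers such as CONE optimize the $F_\beta$-measure by searching for the class weight given to a cost-sensitive learner. Their guarantees contain an offset $\Phi\varepsilon_1$, due to the suboptimality of the learner for the weighted 0/1 loss. With $\lceil\log_2N\rceil$ trainings, bisection comes within $\Gamma+1/N$ of the optimal F-measure $F^\star$, where $\Gamma=\big(1-\frac{F^\star}{1+\beta^2}\big)\Phi\varepsilon_1$.

We prove that $\Gamma$ is an exact computational threshold. Fix $\theta<1$, and ask for a weight whose training F-measure is within $\theta\Gamma+1/N$ of the best one on a grid with $N$ steps. This task is NP-hard when $N$ is written in binary. Under the Strong Exponential Time Hypothesis, it cannot be done in time $N^\omega$ times a polynomial in the size of the sample, for any $\omega<1$. Both statements hold even when the grid produces a nearly optimal linear classifier.

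The results concern exact minimizers of $\ell_2$-regularized losses, with a fixed regularization constant and unbounded dimension. They cover the hinge, squared hinge, logistic and exponential losses without intercept. They also cover the hinge loss with a regularized intercept and bounded features of logarithmic precision.

**Keywords:** F-measure, Cost-Sensitive Learning, Lower Bounds.

## 1 Introduction

The $F_\beta$-measure combines precision and recall, and is a standard criterion when one class is rare. Since it is not a sum over examples, it is often optimized indirectly. A wrapper gives the weight $1+\beta^2-t$ to the positives and $t$ to the negatives, trains a classifier, and searches for a good value of $t$.

Two lines of work bear on this search. The first provides guarantees. Parambath et al. [PUG14] analyze a grid on $t$, and Narasimhan et al. [NRSA15] use bisection. Bascol et al. [BEF+18] observe that each training excludes a cone in the $(t,F)$ plane. Their algorithm CONE uses these cones to avoid most of the grid, and [BEF+19] tightens them further.

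The cones have a *vertical offset*, proportional to the suboptimality $\varepsilon_1$ of the learner. It is there because an SVM or a logistic regression minimizes a convex surrogate rather than the weighted number of errors. Some loss is unavoidable if the learner never produces a good classifier. But suppose that it does produce one for some range of $t$. A fine grid then finds it and pays no offset. We ask whether a faster search can do the same.

The second line studies the complexity of one-parameter families. Regularization paths can be exponentially long for the SVM [GJM12] and the Lasso [MY12]. Sharma [Sha26] uses the Lasso construction to study the hardness of tuning its parameter on validation data. Sugishita and Carvalho [SC25] prove that bilevel linear programming is NP-complete with a single upper-level variable, by reading a truth assignment from the digits of that variable. We borrow this idea. However, our learner must also stay close to optimal for the weighted 0/1 loss at *every* $t$, on the very sample that carries the reduction. To our knowledge, no approximation threshold was known for the choice of a class weight.

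We make three contributions:

- We realize the evaluation of a CNF formula as the projection of a line onto a polyhedral cone with small integer coefficients. Each of the $2^n$ assignments occupies an interval of length $2^{-n}$.
- We turn this cone into a training sample on which good weights exist, but recovering any fixed fraction of the offset $\Gamma$ reveals a satisfying assignment. We do so for a class of convex losses without intercept (Theorem 1), and for the hinge loss with the intercept used in [BEF+18] (Theorem 2).
- We deduce a sharp transition for these learners (Corollary 1). If a loss of $\Gamma$ is accepted, about $\log_2N$ trainings replace a grid with $N$ steps. If only $0.99\,\Gamma$ is accepted, the exponent of $N$ in grid search is optimal under the Strong Exponential Time Hypothesis (SETH).

Section 2 gives the notations and the upper bound. Section 3 proves the lower bounds, Section 4 works out an example, and Section 5 concludes.

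## 2 Notations and context

### 2.1 The binary classification setting

Let $S=\{(x_i,y_i)\}_{i=1}^m$ be a sample with rational features, labels $y_i\in\{-1,+1\}$ and $P\ge1$ positives. We write $|S|$ for its length in bits. Fix a rational $\beta^2>0$ and let $B=1+\beta^2$. The error profile $e=(e_1,e_2)$ of a classifier counts its false negatives and false positives on $S$. Its F-measure is

$$F(e)=\frac{B(P-e_1)}{D(e)},\qquad D(e)=BP-e_1+e_2 .$$

For $t\in(0,B)$, the costs are $a(t)=(B-t,\,t)$. Expanding the right-hand side shows that

$$\langle a(t),e\rangle=(1-t)BP+(t-F(e))\,D(e). \tag{1}$$

The class $\mathcal H$ consists of the linear classifiers, which predict $+1$ when $\langle w,x\rangle>0$. Its best F-measure on $S$ is $F^\star$.

### 2.2 The learners

Fix a rational $C>0$ and a convex loss $\ell:\mathbb R\to[0,\infty)$. Let $c_i(t)=B-t$ for a positive example and $c_i(t)=t$ for a negative one. The learner returns the unique minimizer $w(t)$ of

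$$\mathcal L_t(w)=\tfrac12\|w\|^2+C\sum_{i=1}^m c_i(t)\,\ell(y_i\langle w,x_i\rangle).$$

We denote its classifier by $h_t$, and the error profile and F-measure of $h_t$ by $e(t)$ and $F(t)$. As in [BEF+18], an *intercept* is a feature equal to 1 on every example.

We call $\ell$ *admissible* if, for some constants $\kappa,c_\ell>0$,

$$|\ell(z)-\ell(0)+\kappa z|\le c_\ell z^2\ \text{ for } |z|\le1,\qquad \ell(z)\le c_\ell/z\ \text{ for } z>0 .$$

The hinge, squared hinge, logistic and exponential losses are admissible. Convexity and nonnegativity give, for all $z$,

$$\ell(z)\ge\ell(0)-\kappa z,\qquad \ell(z)\ge\kappa\max(0,-z). \tag{2}$$

Let $\varepsilon_1$ be the smallest number such that $\langle a(t),e(t)\rangle\le\langle a(t),e\rangle+\varepsilon_1$ for all $t\in(0,B)$ and all profiles $e$ of classifiers in $\mathcal H$. We set

$$\Phi=\frac1{\beta^2P},\qquad \Gamma=\Big(1-\frac{F^\star}{B}\Big)\Phi\varepsilon_1 .$$

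### 2.3 Base results

The bounds of [PUG14] and [BEF+18] have the form $F^\star\le F(t)+\Phi\varepsilon_1+\text{slope}\cdot|t-F^\star|$. The next proposition is the bisection method of [NRSA15], with its constant tracked. We include it as the benchmark for our lower bounds.

**Proposition 1.** *For every $T\ge1$, bisection finds with $T$ trainings a weight $t$ such that $F(t)\ge F^\star-\Gamma-2^{-T}$.*

**Proof.** Let $e^\star$ be an optimal profile. Since

$$D(e^\star)\ge\beta^2P+(P-e_1^\star)=\beta^2P+F^\star D(e^\star)/B,$$

we have $\varepsilon_1/D(e^\star)\le\Gamma$. If $F(t)<t$, then (1) gives $(t-F^\star)D(e^\star)+\varepsilon_1>0$, and hence $t>F^\star-\Gamma$.

Start from $[0,1]$ and train at the midpoint $t$. Keep the right half if $F(t)\ge t$, and the left half otherwise. The best F-measure seen is always at least the left endpoint, and the right endpoint is always at least $F^\star-\Gamma$. □

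We use SETH [IP01] only through the following consequence. For no $\omega<1$ can the satisfiability of all CNF formulas $\varphi$ with $n$ variables be decided in time $2^{\omega n}\operatorname{poly}(|\varphi|)$.

## 3 Contributions

We first build a cone that evaluates a formula, and then a block of examples that makes Proposition 1 tight. Sections 3.3 and 3.4 connect the two through the learner.

Throughout, $\varphi$ is a CNF formula with $n\ge1$ variables and $\delta=2^{-n}$. "Polynomial" means polynomial in $|\varphi|$. We identify linear forms with their coefficient vectors.

### 3.1 A cone that evaluates a formula

For $s\in\mathbb R$, let $z_1=s$ and $z_{i+1}=|z_i|-2^{-i}$. Let $\sigma(s)$ be the assignment in which variable $i$ is true exactly when $z_i>0$.

**Lemma 1.** *One can compute in polynomial time integer vectors $a_1,\dots,a_J,\gamma_0,\gamma_1,u^\circ$ and four linearly independent integer forms $d_0,d_n,z_1,v$, all with polynomially bounded entries, with the following properties.*

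1. *For every $s\in\mathbb R$ there are a point $u=u(s)$ and multipliers $\lambda_j=\lambda_j(s)\ge0$, of norms at most $(1+|s|)\operatorname{poly}(|\varphi|)$, such that*
$$u=\gamma_0+s\gamma_1+\sum_j\lambda_ja_j,\qquad\langle a_j,u\rangle\ge0,\qquad\lambda_j\langle a_j,u\rangle=0. \tag{3}$$
2. *At $u(s)$, the forms $d_0,d_n,z_1$ equal $1,\delta,s$. The value $v(s)$ of the form $v$ is nonnegative, and it is zero if $\sigma(s)$ does not satisfy $\varphi$.*
3. *If $\varphi$ is satisfiable, then $v(s)=2\delta$ on a subinterval of $[-1,1]$ of length $\delta$.*
4. *For all $j$, we have $\langle a_j,u^\circ\rangle\ge1$.*

Condition (3) says that $u(s)$ is the projection of $\gamma_0+s\gamma_1$ onto the cone $\{u:\langle a_j,u\rangle\ge0\text{ for all }j\}$. The proof uses a telescoping sum of squares along the tent map. It is close in spirit to the approximation of $x^2$ in [Yar17] and to the quadratic programs with one negative eigenvalue of [PV91].

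**Proof.** *The circuit.* Let $\xi$ consist of four layers of variables:

- $d=(d_0,\dots,d_n)$;
- $z=(z_1,\dots,z_{n+1})$;
- one variable $g_c$ for each clause $c$;
- a last variable $o$.

Associate the form $z_{i+1}+d_i+z_i$ with the positive literal of variable $i$, and $z_{i+1}+d_i-z_i$ with its negation. Let $E_c$ be $d_n$ minus the sum of the forms of the literals of $c$. Set

$$A=d_n-\sum_c(g_c+E_c),\qquad v=o+A .$$

The forms $d_0,d_n,z_1,v$ are independent, since the first three are distinct coordinates and only $v$ involves $o$.

A *gate* is one of the pairs of forms

$$(U,V)=(z_{i+1}+d_i,\ z_i),\qquad(g_c,\ E_c),\qquad(o,\ A).$$

Let $\xi(s)$ be the unique point with $d_i=2^{-i}$, $z_1=s$ and $U=|V|$ at every gate. At this point the literals have the values $|z_i|\pm z_i\ge0$. Moreover $g_c+E_c=2\max(0,E_c)$ and $v=2\max(0,A)$. If $\sigma(s)$ falsifies a clause $c$, then $E_c=\delta$, so $A<0$ and $v=0$. This gives item 2.

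Now let $(\sigma_i)\in\{\pm1\}^n$ be a satisfying assignment. Choose $z_n$ with $\sigma_nz_n\in[\delta/2,3\delta/2]$, and put $z_i=\sigma_i(z_{i+1}+2^{-i})$ for $i=n-1,\dots,1$. By downward induction,

$$\delta/2\le\sigma_iz_i\le2^{1-i}-\delta/2 .$$

These are therefore the coordinates of $\xi(s)$ for $s=z_1$, and $s$ ranges over a subinterval of $[-1,1]$ of length $\delta$. Every true literal has value at least $\delta$. Hence all $E_c\le0$, so $A=\delta$ and $v=2\delta$. This gives item 3.

*A quadratic potential.* Attach one polynomial to each layer:

$$\begin{aligned}
\Psi_0&=2(d_0-1)^2+\sum_{i=1}^n(2d_i-d_{i-1})^2,\\
\Psi_1&=(n+1)(z_1-s)^2+\sum_{i=1}^n(n+1-i)\big((z_{i+1}+d_i)^2-z_i^2\big),\\
\Psi_2&=\sum_c(g_c^2-E_c^2),\qquad\qquad\Psi_3=o^2-A^2 .
\end{aligned}$$

Call a quadratic form a *square sum* if it is a sum of polynomially many squares of integer forms with polynomially bounded coefficients. A symmetric integer matrix $H$ with polynomially bounded entries and $H_{ii}\ge\sum_{j\ne i}|H_{ij}|$ gives a square sum, because

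$$\xi^\top H\xi=\sum_{i<j}|H_{ij}|\big(\xi_i+\operatorname{sign}(H_{ij})\xi_j\big)^2+\sum_i\Big(H_{ii}-\sum_{j\ne i}|H_{ij}|\Big)\xi_i^2 .$$

In particular, the quadratic part of $\Psi_0$ is $\|d\|^2$ plus a square sum.

We add the other layers one at a time. Let $\xi_{\rm old}$ denote the earlier layers and $\xi_{\rm new}$ the new one. The quadratic part of the new polynomial $\Psi_{\rm new}$ is

$$\|\xi_{\rm new}\|^2+2\langle\xi_{\rm new},M\xi_{\rm old}\rangle+\xi_{\rm old}^\top Q\,\xi_{\rm old},$$

with integer matrices $M$ and $Q=Q^\top$. For $\Psi_1$, this holds because the coefficients of each $z_i^2$ telescope to 1.

Suppose that the quadratic part of $\Psi_{\rm old}$ is $\|\xi_{\rm old}\|^2$ plus a square sum. Up to a square sum, the quadratic part of $W\Psi_{\rm old}+2\Psi_{\rm new}$ is then

$$\|\xi_{\rm old}\|^2+\|\xi_{\rm new}\|^2+\|\xi_{\rm new}+2M\xi_{\rm old}\|^2+\xi_{\rm old}^\top\big((W-1)I+2Q-4M^\top M\big)\xi_{\rm old}.$$

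A polynomially bounded integer $W$ makes the last matrix diagonally dominant. After three such steps, we obtain a combination $\Psi$ of $\Psi_0,\dots,\Psi_3$, with polynomially bounded positive weights, such that

$$\Psi(\xi)=\|\xi\|^2+\|R\xi\|^2-2\langle\gamma_0+s\gamma_1,\xi\rangle+\text{const}(s).$$

Here $R,\gamma_0,\gamma_1$ are integral, with polynomially bounded dimensions and entries.

*The multipliers.* At $\xi(s)$, the squares in $\Psi_0$ and the term $(z_1-s)^2$ have zero gradient. For a gate, half the gradient of $U^2-V^2$ is $|V|\,\nabla(U-\operatorname{sign}(V)V)$, where the sign is evaluated at $\xi(s)$. Therefore, at $\xi=\xi(s)$,

$$\xi+R^\top R\xi-\gamma_0-s\gamma_1=\sum_{\text{gates}}W_{\rm gate}\,|V|\,\nabla\big(U-\operatorname{sign}(V)V\big), \tag{4}$$

with polynomially bounded weights $W_{\rm gate}>0$.

For each row of $R$, add a coordinate $\xi'_i$ and a gate $(\xi_i',(R\xi)_i)$ of weight 1. Let $u(s)=(\xi(s),|R\xi(s)|)$, with the absolute value taken entrywise, and pad $\gamma_0,\gamma_1$ with zeros. The sum in (4), taken over the new gates, equals $(-R^\top R\xi,\,|R\xi|)$.

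Let the $a_j$ be the forms $U\pm V$ over all gates. Adding the last identity to (4) gives (3), since a nonzero multiplier is only placed on a form that vanishes at $u(s)$. The norm bounds follow from $|z_i|\le1+|s|$.

Finally, define $u^\circ$ by $d=0$, $z_1=0$ and $U=|V|+1$ at every gate. Then $z_i=i-1$, all entries are polynomially bounded, and item 4 holds. □

### 3.2 An extremal block of examples

Fix rationals $0<f_0<f_1\le1$. Choose integers $p_1,p_2,q\ge1$ and $p_3\ge0$ such that, with $p=p_1+p_2+p_3$,

$$\frac{p_1}{p}=\frac{\beta^2f_0}{B-f_0},\qquad\frac{p_1+p_2}{p}=\frac{\beta^2f_1}{B-f_1},\qquad\frac qp=\frac{B(1-f_0)}{f_0}.$$

These relations imply

$$f_0\,q=(B-f_0)(p_2+p_3),\qquad\frac{(B-f_0)p_2}{\beta^2p}=\frac{B(f_1-f_0)}{B-f_1}. \tag{5}$$

A *block* has three points. Point 1 carries $p_1$ positives, point 2 carries $p_2$ positives, and point 3 carries $p_3$ positives and $q$ negatives. A block is in *state $i$* if exactly its points $1,\dots,i$ are predicted positive. Taken alone, it has F-measure $f_0$ in states 1 and 3, and $f_1$ in state 2.

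Fix also a small rational $\eta>0$. The constants in $O(\eta)$ will depend only on $\beta,f_0,f_1$.

**Definition 1.** Let $t\mapsto s(t)$ be a rational affine map, independent of $\varphi$, such that $s((0,B))\supset[-1,1]$. A sample *encodes* $\varphi$ through this map if:

- (a) $|F^\star-f_1|=O(\eta)$ and $\Gamma\le f_1-f_0+O(\eta)$;
- (b) $F(t)\le f_0+O(\eta)$ whenever $\sigma(s(t))$ does not satisfy $\varphi$;
- (c) if $\varphi$ is satisfiable, then $F(t)\ge f_1-O(\eta)$ on an interval of length $2^{-n}/|s'|$, where $s'$ is the slope of the map.

**Lemma 2.** *Let $S$ consist of $k\ge1/\eta$ blocks and at most $2\eta k$ other examples. Then $S$ encodes $\varphi$ if the following conditions hold.*

- *(i) Some linear classifier puts every block in state 2.*
- *(ii) For every $t$, each block, with at most one exception, is either in state 3 under $h_t$ with $t\le f_0+\eta$, or in state 1 or 2 with $t\ge f_0-\eta$.*
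- *(iii) If $v(s(t))=0$, then $h_t$ gives the same label to points 2 and 3 of each block, with at most one exception.*
- *(iv) If $|s(t)|\le1$ and $v(s(t))=2\delta$, then $h_t$ puts every block in state 2.*

**Proof.** Denominators are at least $\beta^2kp$. Removing the other examples, or changing the predictions on one block, thus changes an F-measure by $O(\eta)$. On a union of blocks, numerators and denominators add, so the F-measure lies between the extreme values of the individual blocks.

Predicting points 1 and 2 positive never lowers the F-measure of a block. A block therefore scores at most $f_1$, and at most $f_0$ if its points 2 and 3 have the same label. With (i), (iii), (iv) and Lemma 1, this proves (b), (c) and the first part of (a).

It remains to bound $\varepsilon_1$. Predicting point 3 positive rather than negative changes the cost by $\Delta(t)=tq-(B-t)p_3$. This function is increasing, and $\Delta(f_0)=(B-f_0)p_2>0$ by (5). Relative to the best labeling of the three points, states 3, 2 and 1 have the respective excess costs

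$$\max(0,\Delta(t)),\qquad\max(0,-\Delta(t)),\qquad(B-t)p_2+\max(0,-\Delta(t)).$$

In the ranges of $t$ allowed by (ii), each is at most $(B-f_0)p_2+\eta(p+q)$. The exceptional block and the other examples cost $O(\eta k)$. Hence $\varepsilon_1\le k(B-f_0)p_2+O(\eta k)$. Since $P\ge kp$, equation (5) gives

$$\Phi\varepsilon_1\le\frac{B(f_1-f_0)}{B-f_1}+O(\eta).$$

Multiplying by $1-F^\star/B=(B-f_1)/B+O(\eta)$ completes (a). □

### 3.3 Admissible losses without intercept

Both constructions use the following device. Write $\gamma(t)=\gamma_0+s(t)\gamma_1$. Given a list of labeled vectors $\tilde x_i$, append one positive and one negative vector, called *drivers*. Choose them so that the positive vectors sum to $\gamma(0)$ and the negative vectors sum to $-\gamma(B)$. Since $\gamma$ is affine,

$$\sum_ic_i(t)\,y_i\tilde x_i=(B-t)\gamma(0)+t\gamma(B)=B\gamma(t). \tag{6}$$

**Theorem 1.** *Fix an admissible loss, $\beta$, $C$, $f_0<f_1$ and a sufficiently small $\eta>0$. From any CNF formula, one can compute in polynomial time a sample that encodes it for the learner without intercept. Property (b) remains true if the decision threshold of $h_t$ is moved from $0$ to any other value.*

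**Proof.** *The sample.* Let $s(t)=-2+4(t-f_0)/(B-f_0)$, which is bounded on $(0,B)$. Let $k=\lceil(J+B+1)/\eta\rceil$, and $s_r=-2+r/k^2$ for $r=1,\dots,k$. The vectors $\tilde x$ of points 1, 2 and 3 of block $r$ are the forms

$$d_0,\qquad s_rd_0-z_1+2^{n+1}v,\qquad s_rd_0-z_1 .$$

List them with their multiplicities and labels, and append the drivers. The sample consists of the *light* examples $(\rho\tilde x_i,y_i)$ and, for each $j$, the two *heavy* examples $(Ka_j,+1)$ and $(-Ka_j,-1)$. The scales $\rho$ and $K$ are chosen below. A heavy pair contributes $CB\,\ell(K\langle a_j,w\rangle)$ to the objective for every $t$.

*The minimizer.* Fix $t$, and abbreviate $\gamma=\gamma(t)$, $u=u(s(t))$ and $\lambda=\lambda(s(t))$. Let $\mu=CB\kappa\rho$. By (6), the function $\mu^{-2}\mathcal L_t(\mu u')$ equals, up to an additive constant,

$$G(u')=\tfrac12\|u'-\gamma\|^2+\operatorname{Rem}(u')+\frac{CB}{\mu^2}\sum_j\ell\big(K\mu\langle a_j,u'\rangle\big).$$

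Here $\operatorname{Rem}$ collects the remainders $\ell(z)-\ell(0)+\kappa z$ of the light examples. It is nonnegative by (2).

Also by (2), the $j$-th heavy term is at least $(K/\rho)\max(0,-\langle a_j,u'\rangle)$. This is at least $-\lambda_j\langle a_j,u'\rangle$ when $K/\rho\ge\lambda_j$. By (3),

$$\tfrac12\|u'-\gamma\|^2=\tfrac12\|u-\gamma\|^2+\tfrac12\|u'-u\|^2+\sum_j\lambda_j\langle a_j,u'\rangle .$$

Consequently $G(u')\ge\frac12\|u-\gamma\|^2+\frac12\|u'-u\|^2$ for all $u'$.

Compare the minimizer $\hat u=w(t)/\mu$ with $\bar u=u+\zeta u^\circ$, where $\zeta>0$. We have $\langle a_j,\bar u\rangle\ge\zeta$. If $\mu\rho|\langle\bar u,\tilde x_i\rangle|\le1$ for all $i$, admissibility gives

$$\tfrac12\|\hat u-u\|^2\le\tfrac12\zeta^2\|u^\circ\|^2+\zeta\sum_j\lambda_j\langle a_j,u^\circ\rangle+CBc_\ell\,\rho^2\sum_i\langle\bar u,\tilde x_i\rangle^2+\frac{CBc_\ell J}{\mu^3K\zeta}.$$

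The vectors $u,\lambda,u^\circ,a_j,\tilde x_i$ have norms at most $2^{\operatorname{poly}(|\varphi|)}$, uniformly in $t$. Choose $\zeta$ small, then $\rho$ small, then $K$ large. Powers of two with polynomially bounded exponents meet the two conditions above and ensure that

$$|\langle\hat u-u,\tilde x_i\rangle|\le\frac1{4k^2}\qquad\text{for all $i$ and all }t\in(0,B). \tag{7}$$

*The predictions.* Write $s=s(t)$. Up to the positive factor $\mu\rho$ and the error (7), the three scores of block $r$ are

$$1,\qquad s_r-s+2^{n+1}v(s),\qquad s_r-s .$$

All blocks but at most one satisfy $|s_r-s|>1/(4k^2)$. Consider such a block. If $s<s_r$, it is in state 3, and $t<f_0+B/(4k)\le f_0+\eta$. If $s>s_r$, it is in state 1 or 2, and $t>f_0$. This is (ii).

If $v(s)=0$, the last two scores are both within $1/(4k^2)$ of $s_r-s$. The $s_r$ are $1/k^2$ apart, so any threshold separates points 2 and 3 in at most one block. This is (iii). It also proves the claim about thresholds, because the proof of (b) uses only (iii).

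If $|s|\le1$ and $v(s)=2\delta$, the second score is at least $1$ and the third is at most $-1/2$, up to (7). This is (iv). For (i), take any $w$ at which the independent forms $d_0,z_1,v$ equal $1,0,2\delta$. There are $2J+2\le2\eta k$ other examples, so Lemma 2 applies. □

### 3.4 The SVM with an intercept and bounded features

Theorem 1 uses features of exponentially different magnitudes, and an intercept would overwhelm its light examples. For the hinge loss we remove both restrictions. The additional idea is to hold the intercept at zero, over a range of weights, with a small proportion of support vectors.

**Theorem 2.** *Let $\ell(z)=\max(0,1-z)$, and fix $\beta$, $C$, $f_0<f_1$ and a sufficiently small $\eta>0$. From any CNF formula, one can compute in polynomial time a sample that encodes it and whose first feature is 1 on every example. All its features are rationals in $[-1,1]$ written with $O(\log m)$ bits.*

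**Proof.** *The sample.* Let $c_0=\frac12\min(f_0,B-f_0)$ and assume $\eta\le c_0$. Both class weights are then at least $c_0$ when $|t-f_0|\le\eta$. Set

$$\tau=\frac{c_0\eta}{8B(p+q)},\quad s(t)=\frac{t-f_0}{\tau},\quad k_0=\Big\lfloor\frac{\eta k}{2B}\Big\rfloor,\quad k_1=\Big\lceil\frac1{Cc_0}\Big\rceil,\quad\nu=\big\lfloor\sqrt{Cc_0k_0}\big\rfloor .$$

Take a polynomially bounded number $k\ge|\varphi|$ of blocks, large enough that

$$k_0+k_1+J+1\le\eta k,\qquad\frac{C\eta k}2>CB+\frac18,\qquad\nu^2\ge\frac{Cc_0\eta k}{8B}+CB. \tag{8}$$

Divide all $a_j$ by their largest absolute entry and multiply the $\lambda_j$ by the same number. This preserves (3).

In every block, the vectors $\tilde x$ of points 2 and 3 are the forms $v-d_n$ and $-d_n$. The examples at these points, together with their two drivers, are the light examples. We use three orthogonal *tags*, each with first coordinate 1:

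$$\pi_1=(1,1,1,1),\qquad\pi_2=(1,-1,1,-1),\qquad\pi_3=(1,1,-1,-1).$$

| Examples | Features |
|---|---|
| point 1 of every block | $(\pi_1,\ 0,\ 0,\ 0)$ |
| light examples | $(\pi_2,\ 0,\ 0,\ \rho\tilde x_i)$ |
| $k_0$ *clamps* of each label $y$ | $(\pi_2,\ y/\nu,\ 0,\ 0)$ |
| for each $j$, one *constraint* of each label $y$ | $(\pi_3,\ 0,\ y,\ ya_j)$ |
| $k_1$ *fillers* of each label $y$ | $(\pi_3,\ 0,\ y,\ 0)$ |

Write $w=(w_{\rm tag},w',w'',w_u)$ and $b_i=\langle w_{\rm tag},\pi_i\rangle$. Let $\Lambda=1+\sqrt{2CBm}$. Since $\mathcal L_t(0)\le CBm$, we have $\|w(t)\|\le\Lambda$.

Let $\mu=CB\rho$. Take for $\rho$ the reciprocal of a polynomially bounded integer such that, for all $i$ and all $t\in(0,B)$,

$$\rho\|\tilde x_i\|\le\frac1{4\Lambda},\qquad\mu\|u(s(t))\|\le\Lambda,\qquad\mu\|\lambda(s(t))\|_1\le\min(1,Cc_0). \tag{9}$$

The features then have the announced form. Whenever $\|w_u\|\le\Lambda$, and in particular at $w(t)$, every light score is within $1/4$ of $b_2$.

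The variable $b_1$ appears only in $b_1^2/8+C(B-t)kp_1\ell(b_1)$. Thus $b_1>0$, and point 1 is always predicted positive. By (5), the total signed weight of the light examples is

$$T(t)=\sum_{\rm light}c_i(t)y_i=k(p_2+p_3+q)(f_0-t)+B-2t .$$

*Weights far from $f_0$.* Let $t<f_0-\eta$, so that $T(t)\ge\eta k-B$. Suppose that $b_2\le1/2$ at $w(t)$. Every light positive then has margin below 1. The right derivative of $\mathcal L_t$ with respect to $b_2$ is therefore at most

$$\tfrac18-CT(t)+CBk_0\le\tfrac18+CB-\tfrac12C\eta k<0,$$

which contradicts optimality. So $b_2>1/2$, and all blocks are in state 3. Symmetrically, if $t>f_0+\eta$, then $b_2<-1/2$ and all blocks are in state 1.

*A separable objective.* From now on, $|t-f_0|\le\eta$. Let $\tilde{\mathcal L}_t\le\mathcal L_t$ be obtained by replacing $\ell(z)$ with $1-z$ on the light examples. The component of $w_{\rm tag}$ orthogonal to the tags vanishes at the minimum. Apart from this component, a constant and the terms in $b_1$, equation (6) shows that $\tilde{\mathcal L}_t$ is the sum of

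$$\begin{aligned}
G_2(b_2,w')&=\tfrac18b_2^2+\tfrac12(w')^2-CT(t)\,b_2+\text{losses of the clamps},\\
G_3(b_3,w'',w_u)&=\tfrac18b_3^2+\tfrac12(w'')^2+\tfrac12\|w_u\|^2-\mu\langle\gamma(t),w_u\rangle+\text{losses of the constraints and fillers}.
\end{aligned}$$

Recall that an example at margin exactly 1 may contribute any subgradient $-\alpha y x$ with $0\le\alpha\le Cc_i(t)$. An example at a larger margin contributes zero.

We claim that $G_3$ is minimized at $(0,1,\mu u)$, where $u=u(s(t))$. At this point the fillers have margin 1, and the two examples of constraint $j$ have margin $1+\mu\langle a_j,u\rangle\ge1$. Give each of these two examples the multiplier $\mu\lambda_j/2$, and each filler the multiplier $(1-\mu\|\lambda\|_1)/(2k_1)$. These values are allowed by (3), (9) and the choice of $k_1$. They cancel between the two labels and sum to 1, which gives stationarity in $b_3$ and $w''$. Stationarity in $w_u$ is (3) multiplied by $\mu$.

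If $|t-f_0|\le\tau$, we also claim that $G_2$ is minimized at $(0,\nu)$. All clamps have margin 1 there, and $C|T(t)|\le\nu^2$ by (8). Give the positive clamps the total multiplier $(\nu^2-CT(t))/2$, and the negative clamps $(\nu^2+CT(t))/2$. Both totals lie in $[0,\nu^2]\subset[0,Cc_0k_0]$, and they give stationarity in $b_2$ and $w'$.

*The predictions.* If $|b_2|>1/2$ at $w(t)$, then all blocks are in state 1 or all are in state 3. Otherwise all light scores lie in $[-3/4,3/4]$, so $\mathcal L_t=\tilde{\mathcal L}_t$ near $w(t)$. By convexity $w(t)$ then minimizes $\tilde{\mathcal L}_t$, and $w_u=\mu u$. The scores of points 2 and 3 are

$$b_2+\rho\mu\big(v(s(t))-\delta\big)\qquad\text{and}\qquad b_2-\rho\mu\delta. \tag{10}$$

The first is at least the second, with equality when $v(s(t))=0$. Together with the analysis far from $f_0$, this proves (ii) and (iii).

If $|s(t)|\le1$, the minimizer of $\tilde{\mathcal L}_t$ has $b_2=0$ and $w_u=\mu u$. Its light scores lie in $[-1/4,1/4]$ by (9), so the two objectives agree there. Since $\tilde{\mathcal L}_t\le\mathcal L_t$, this minimizer is $w(t)$. When $v(s(t))=2\delta$, the scores (10) are $\rho\mu\delta$ and $-\rho\mu\delta$, which proves (iv).

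For (i), take $b_1=1$, $b_2=0$ and any $w_u$ at which $d_n=1$ and $v=2$. By (8), there are at most $2\eta k$ other examples, so Lemma 2 applies. □

### 3.5 The threshold

For a fixed $\theta\in[0,1]$, let $\mathrm{Tune}(\theta)$ be the following task. Given $S$ and an integer $N\ge2$ in binary, output a rational $t\in(0,B)$ such that

$$F(t)\ \ge\ \max_{0<i<N}F(iB/N)-\theta\,\Gamma-\frac1N .$$

The output need not belong to the grid, and the algorithm may inspect $S$ freely. Grid search solves $\mathrm{Tune}(0)$ with $N-1$ trainings. By Proposition 1, bisection solves $\mathrm{Tune}(1)$ with $\lceil\log_2N\rceil$ trainings.

**Corollary 1.** *Fix $\theta<1$ and consider the setting of Theorem 1 or of Theorem 2.*

1. *Unless $\mathrm P=\mathrm{NP}$, no polynomial-time algorithm solves $\mathrm{Tune}(\theta)$.*
2. *Under SETH, no algorithm solves it in time $N^\omega\operatorname{poly}(|S|)$ for any fixed $\omega<1$.*

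*For every fixed $\eta'>0$, both statements hold even if the algorithm only has to succeed when some grid point has $F(t)\ge F^\star-\eta'$.*

**Proof.** Fix any $f_0<f_1$ and a small $\eta$, and let $S$ encode $\varphi$. Choose $N=O(2^n)$ such that $1/N\le\eta$ and the step $B/N$ is shorter than the interval in (c).

Suppose that $\varphi$ is satisfiable. Some grid point then has F-measure at least $f_1-O(\eta)$, which is at least $F^\star-\eta'$ for small $\eta$. By (a), a valid output $t$ satisfies

$$F(t)\ge f_0+(1-\theta)(f_1-f_0)-O(\eta).$$

For small enough $\eta$, this exceeds the bound in (b). Hence $\sigma(s(t))$ satisfies $\varphi$.

We can thus decide satisfiability by running the algorithm for its allotted time and testing this single assignment. Computing the assignment takes time linear in the length of $t$, up to a polynomial factor. A polynomial running time would give $\mathrm P=\mathrm{NP}$. A running time $N^\omega\operatorname{poly}(|S|)$ would decide satisfiability in time $2^{\omega n}\operatorname{poly}(|\varphi|)$. □

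For the hinge and squared hinge losses, a training is a convex quadratic program, which can be solved exactly in polynomial time [KTK79]. For these losses, $\mathrm{Tune}(\theta)$ is therefore solvable in polynomial time at $\theta=1$ and NP-hard at every $\theta<1$.

## 4 Illustration

Take $\beta=1$, $f_0=0.75$ and $f_1=0.8$. A block has $(p_1,p_2,p_3,q)=(9,1,5,10)$. The table ignores the $O(\eta)$ terms.

| State | FN | FP | F-measure | Cost | Returned by the learner |
|---|---|---|---|---|---|
| 3 | 0 | 10 | 0.75 | $10t$ | for $t<0.75$ |
| 2 | 5 | 0 | 0.80 | $5(2-t)$ | only if $\sigma(s(t))$ satisfies $\varphi$ |
| 1 | 6 | 0 | 0.75 | $6(2-t)$ | for the other $t>0.75$ |

The excess cost peaks at $t=0.75$, where it is $1.25$ per block. Thus $\Phi\varepsilon_1=1/12$ and $\Gamma=0.05$. The offset of [PUG14, BEF+18] guarantees an F-measure of about $0.717$, and bisection guarantees $0.75$. If $\varphi$ is satisfiable, the learner reaches $0.80$, yet finding a weight that gives $0.751$ is NP-hard.

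If $\varphi$ is unsatisfiable, no weight gives more than $0.75$, although $F^\star=0.80$. So the constant in Proposition 1 is also tight for these learners without any complexity assumption.

At the other extreme, take $f_1=1$ and $f_0$ small. It is then NP-hard to tell whether some weight gives an F-measure above $0.99$ or every weight gives one below $0.01$.

## 5 Conclusion

The vertical offset in the analysis of CONE can be multiplied by $1-F^\star/(1+\beta^2)$. For the learners of Theorems 1 and 2, no polynomial-time choice of the class weight reduces it by a further constant factor unless $\mathrm P=\mathrm{NP}$, even when a nearly optimal weight exists. Under SETH, such a reduction requires essentially the running time of the full grid.

These are worst-case statements about exact minimizers in growing dimension, and the decisive scores are exponentially small in the number of variables of the formula. They limit the choice of $t$, and say nothing about methods that fit the classifier by other means. We leave open whether the same threshold holds for logistic regression with an intercept and a fixed $C$.
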